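\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Pj}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mybox}[1]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}#1\end{minipage}}\end{center}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{Step #1.}}

\title{\uppercase{Sharp complexity of inertial hybrid and shrinking projection algorithms for monotone inclusion problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid and shrinking projection methods make splitting algorithms strongly convergent, and inertial terms are often added to accelerate them. We determine the worst-case complexity of the inertial hybrid and shrinking Tseng algorithms of Tan, Zhou and Qin. Under an error bound with modulus $\psi$, both need on the order of $\int_\varepsilon\psi^{-2}$ iterations to come within $\varepsilon$ of the solution set, for every inertial rule. For smooth strongly convex problems with condition number $\kappa$ this is $\Theta(\kappa^2/\varepsilon)$, while Tseng's algorithm without the projection needs $O(\kappa\log(1/\varepsilon))$. For smooth convex problems the worst-case error in function value after $N$ steps is $\Theta(N^{-1/2})$. The classical shrinking projection method can fail to converge linearly even for a strict contraction. In fixed dimension the shrinking algorithm without inertia converges linearly on strongly monotone problems. It can nevertheless need $1/\varepsilon$ iterations, up to logarithmic factors, in dimension $O(\log(1/\varepsilon))$.
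\end{abstract}

\noindent\textbf{MSC.} 47H05, 47J25, 65K10, 90C25, 90C60.

\section{Introduction}

Let $H$ be a real Hilbert space, and consider
\begin{equation}
\min\{f(x)+g(x):x\in H\},\tag{P}
\end{equation}
where $f$ is convex with a Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. The optimality condition for (P) is the case $F=\nabla f$, $G=\partial g$ of the monotone inclusion
\begin{equation}\label{incl}
0\in Fx+Gx .
\end{equation}
Tseng \cite{Tseng} showed that the following iteration solves \eqref{incl} whenever a solution exists, $G$ is maximal monotone, and $F$ is monotone and $L$-Lipschitz.

\mybox{\textbf{Tseng (2000): Forward-Backward-Forward Algorithm.}
\[
y_n=(I+\gamma G)^{-1}(x_n-\gamma Fx_n),\qquad x_{n+1}=y_n-\gamma(Fy_n-Fx_n),\qquad 0<\gamma<1/L .
\]}

Only weak convergence is guaranteed in general. An idea of Haugazeau \cite{Haug}, developed in \cite{SS,BC01}, restores strong convergence: enclose the solution set in halfspaces and project the initial point onto their intersection. Write
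\[
Q(p)=\{u\in H:\ip{x_0-p}{u-p}\le0\}.
\]
For a nonexpansive mapping $T$, the basic forms of the two standard schemes \cite{NT,TTK} use the cuts $C_n=\{u:\|Tx_n-u\|\le\|x_n-u\|\}$.

\mybox{\textbf{Nakajo and Takahashi (2003): Hybrid Projection Method.}
\begin{equation}\label{hyb}
x_{n+1}=\Pj_{C_n\cap Q(x_n)}x_0 .
\end{equation}
\textbf{Takahashi, Takeuchi and Kubota (2008): Shrinking Projection Method.}
\begin{equation}\label{shr}
x_{n+1}=\Pj_{C_0\cap\dots\cap C_n}x_0 .
\end{equation}}

For (P), inertia improves the rate of the forward-backward method from $O(n^{-1})$ to $O(n^{-2})$ \cite{Nes83,BT}. With this motivation, Tan, Zhou and Qin \cite{TZQ} combined inertia, Tseng's step and an adaptive stepsize with the two projections.

\mybox{\textbf{Tan, Zhou and Qin (2020): IHPA and ISPA.} Let $x_{-1}=x_0$, $\gamma_0>0$, $\mu\in(0,1)$, and
\[
\left\{\begin{aligned}
w_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
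y_n&=(I+\gamma_nG)^{-1}(w_n-\gamma_nFw_n),\qquad z_n=y_n-\gamma_n(Fy_n-Fw_n),\\
\gamma_{n+1}&=\min\{\gamma_n,\ \mu\|w_n-y_n\|/\|Fw_n-Fy_n\|\}\quad(\gamma_{n+1}=\gamma_n\text{ if }Fw_n=Fy_n),\\
C_n&=\{u:\|z_n-u\|^2\le\|w_n-u\|^2-(1-\mu^2\gamma_n^2/\gamma_{n+1}^2)\|w_n-y_n\|^2\}.
\end{aligned}\right.
\]
The inertial hybrid projection algorithm (IHPA) defines $x_{n+1}$ by \eqref{hyb}. The inertial shrinking projection algorithm (ISPA) defines it by \eqref{shr}.}

They proved strong convergence for arbitrary $\alpha_n\in[0,1)$, but gave no rate. In their planar experiment ISPA reaches machine precision, while IHPA stalls near $10^{-5}$. This raises two questions. Does some choice of inertia accelerate these methods? And does keeping every cut preserve the linear convergence that Tseng's algorithm has on strongly monotone problems?

The closest earlier work that we know is by Pang \cite{Pang}. For Haugazeau's method applied to convex constraints under a linear metric inequality, he proved the rates $O(n^{-1})$ for the objective and $O(n^{-1/2})$ for the iterates. He also gave lower bounds of order $1/n$, for two halfspaces and for a model with many constraints. Those examples involve neither inertia nor cuts generated by a single strongly monotone operator. Recently, D\'iaz Mill\'an \cite{DM} obtained a best-iterate distance $O(n^{-1/4})$ for a Haugazeau-type method for strongly monotone variational inequalities with a set-valued operator. Kelley's cutting-plane method, which also keeps all its cuts, is known to be exponentially slow on nonsmooth functions when ties between minimizers are broken badly \cite[Section 3.3]{Nes04}. In \eqref{shr} there are no ties.

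We answer both questions negatively, with matching upper and lower bounds. If $D$ is the initial distance to the solution set and $\psi$ is an error-bound modulus, the worst-case number of iterations of both algorithms is of order
\[
\frac{D}{\gamma_0^2}\int_\varepsilon^D\frac{ds}{\psi(s)^2},
\]
up to constant factors in front of the integral and in its limits, when $L$ is of order $1/\gamma_0$ (Theorems \ref{thm:up}--\ref{thm:shr}). The lower bound holds for every inertial rule, including adaptive ones. It is attained with $G=0$ by one smooth convex function for all small $\varepsilon$ at once. For ISPA, almost the same slowdown already occurs in dimension $O(\log(1/\varepsilon))$ (Theorem \ref{thm:exp}).

The upper bound uses the same progress measure as \cite{Pang}; the main contribution is the lower bounds. They use a resisting oracle in the sense of \cite{NY} and a smoothed maximum of affine functions, as in \cite{GN,THG}. The new ingredients are a pattern of three cuts that keeps the shrinking method from profiting from its memory, and a way to neutralize every inertial step.

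Section \ref{sec2} collects standard facts. Section \ref{sec3} proves the bounds. Section \ref{sec4} evaluates them on the usual problem classes and treats the classical methods for contractions. Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

The metric projection onto a closed convex set $X$ is denoted by $\Pj_X$. It is characterized by
\begin{equation}\label{proj}
p=\Pj_Xx_0\iff p\in X\subset Q(p).
\end{equation}
In particular, $p=\Pj_Xx_0$ if $p\in X$ and $x_0-p$ is a nonnegative combination of gradients of affine functions that are nonpositive on $X$ and vanish at $p$. If $k\ge0$ has an $L$-Lipschitz gradient, the descent lemma gives
\begin{equation}\label{selfb}
\|\nabla k\|^2\le2Lk .
\end{equation}

\begin{lemma}[Moreau; see {\cite[Chapter 12]{BC}}]\label{moreau}
Let $\ell$ be a continuous convex function on a Hilbert space, let $Z$ be a nonempty closed convex set, and let $\eta>0$. Then
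$h(t)=\min_{e\in Z}\{\ell(e)+\frac\eta2\|t-e\|^2\}$
is convex and has an $\eta$-Lipschitz gradient. If $e\in Z$ and $g\in\partial\ell(e)$, then $\nabla h(e+g/\eta)=g$.
\end{lemma}

\begin{lemma}[Kirszbraun and Valentine \cite{Val}]\label{kirsz}
A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.
\end{lemma}

\section{Main Results}\label{sec3}

A \emph{modulus} is a nondecreasing, $(1/\gamma_0)$-Lipschitz function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We use three conditions.
\begin{description}
\item[(A1)] $\Omega:=(F+G)^{-1}(0)$ is nonempty.
\item[(A2)] $G$ is maximal monotone, and $F$ is monotone and $L$-Lipschitz.
\item[(A3)] For a modulus $\psi$, one has $\psi(\dist(y,\Omega))\le\|v\|$ whenever $v\in(F+G)y$.
\end{description}
For example, $m$-strong monotonicity of $F+G$, with $m\le1/\gamma_0$, gives (A3) with $\psi(s)=ms$. Put
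\[
x^*=\Pj_\Omega x_0,\qquad D=\|x_0-x^*\|,\qquad \gamma_*=\min\{\gamma_0,\mu/L\}.
\]
The letters $c,c',C$ denote positive constants that depend only on $\mu$.

An \emph{inertial rule} is any sequence of functions $\alpha_n=\alpha_n(x_0,\dots,x_n)\in[0,1]$. The value $\alpha_0$ plays no role. This covers all the choices in \cite{TZQ}, namely prescribed sequences and $\alpha_n=\min\{\alpha,\xi_n/\|x_n-x_{n-1}\|\}$. We write
\[
\hat\alpha=\alpha_1\ \text{ if }\alpha_1>0,\qquad \hat\alpha=1\ \text{ if }\alpha_1=0 .
\]
Thus $\hat\alpha=1$ for $\alpha_n=(n-1)/(n+3)$ and for the methods without inertia.

\subsection{An Upper Bound for Both Algorithms}

\begin{lemma}[{\cite[Section 3]{TZQ}}]\label{basic}
Under (A1) and (A2), both algorithms are well defined, $\gamma_n\ge\gamma_*$, $\Omega\cup\{x_{n+1}\}\subset C_n\cap Q(x_n)$ for all $n$, and $x_n\to x^*$.
\end{lemma}

It follows that
\begin{equation}\label{pyth}
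\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2,\qquad \|x^*-x_n\|^2\le D^2-\|x_n-x_0\|^2 .
\end{equation}
Call $n$ \emph{regular} if $\gamma_{n+1}\ge\sqrt\mu\,\gamma_n$. At most $n_0:=2\log(\gamma_0/\gamma_*)/\log(1/\mu)$ indices are not regular. The vector $v_n=(w_n-z_n)/\gamma_n$ belongs to $(F+G)y_n$. For regular $n$, the definitions of $\gamma_{n+1}$ and $C_n$ give
\begin{equation}\label{reg}
\gamma_*\|v_n\|\le2\|w_n-y_n\|,\qquad \sqrt{1-\mu}\,\|w_n-y_n\|\le\|w_n-u\|\quad(u\in C_n).
\end{equation}

\begin{theorem}\label{thm:up}
Assume (A1)--(A3), and let $0<\varepsilon<D$. For IHPA and ISPA with any inertial rule, the first index $N(\varepsilon)$ at which $\dist(x_n,\Omega)\le\varepsilon$ satisfies
\[
N(\varepsilon)\le n_0+\frac{CD}{\gamma_*^2}\int_{\varepsilon/2}^D\frac{ds}{\psi(s)^2}.
\]
\end{theorem}

\begin{proof}
Put $\delta_n=\|x_{n+1}-x_n\|+\|x_n-x_{n-1}\|$ and $a_n=D-\|x_n-x_0\|$. By \eqref{pyth}, the sequence $a_n$ is nonincreasing and nonnegative, and
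\begin{equation}\label{sumd}
\delta_n^2\le4D(a_{n-1}-a_{n+1}).
\end{equation}
Let $n<N(\varepsilon)$ be regular. By \eqref{reg} with $u=x_{n+1}$, we have $\gamma_*\|v_n\|\le C\delta_n$, and both $x_n$ and $x_{n-1}$ lie within $C\delta_n$ of $y_n$. Hence (A3) gives $\psi(\dist(x_i,\Omega))\le C\delta_n/\gamma_*$ for $i=n-1,n$. Since $a_{n-1}\le\dist(x_{n-1},\Omega)$ and $\varepsilon<\dist(x_n,\Omega)$, we get $\delta_n>0$ and
\[
\int_{a_{n+1}}^{a_{n-1}}\frac{ds}{\psi(\max\{s,\varepsilon\})^2}\ge\frac{\delta_n^2}{4D}\cdot\frac{\gamma_*^2}{C^2\delta_n^2}.
\]
These intervals cover almost every point of $[0,D]$ at most twice. Sum over $n$ and use $\varepsilon/\psi(\varepsilon)^2\le2\int_{\varepsilon/2}^\varepsilon\psi^{-2}$.
\end{proof}

\subsection{Prescribing the Iterates}

In our examples every cut that moves the iterate lets it escape almost perpendicularly to the line through $x_0$ and $x^*$. The progress along that line is then only quadratic in the step length. This subsection shows that a suitable list of cuts can be produced by a smooth convex function, whatever the inertial rule.

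Let $\gamma_0=1$, $G=0$ and $M\ge1$. Until the end of Section \ref{sec3}, $O(X)$ denotes a number or vector of norm at most $CM^CX$. We fix $\eta=(C'M^{C'})^{-1}$, where $C'$ depends only on $\mu$ and is large enough for the finitely many estimates below.

Write $H=\R\oplus E$, and call $s$ the \emph{height} of the point $(s,t)$. The solution will be the origin, and
\[
x_0=(D,0),\qquad D=R+S,\qquad 0<S\le\eta R .
\]
Let $\chi:\R\to\R$ be odd, nondecreasing, $\eta^5$-Lipschitz and positive on $(0,\infty)$. Put
\[
\varphi(s)=\int_0^s\chi,\qquad \tau(s)=\eta^{-2}\chi(s),\qquad \Sigma=[\mu\eta^2/4,\ \eta^2].
\]
Then $\tau$ is $\eta^3$-Lipschitz, and $\tau(s)\le\eta^3s\le\eta^4R$ for $0\le s\le S$. For $p=(s_p,t_p)$ with $s_p<D$, we have $Q(p)=\{\Lambda_p\le0\}$, where
\[
\Lambda_p(s,t)=s-s_p-\frac{\ip{t_p}{t-t_p}}{D-s_p}.
\]

\begin{definition}
A \emph{script} consists of a point $p_1$ of height $S$ and a finite or infinite list of \emph{stages} $j=1,2,\dots$. Stage $j$ is a pair of affine functions
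\[
A_j(s,t)=s+\ip{b_j}{t}+\mathrm{const},\qquad \Xi_j(t)=\ip{\nu_j}{t}+\mathrm{const}.
\]
Any numbers $\sigma_j\in\Sigma$ determine cuts $K_j=\{A_j+\sigma_j\Xi_j\le0\}$ and a \emph{play} $p_j=(s_j,t_j)$, with one point for each stage, through
\[
p_{j+1}=\Pj_{Q(p_j)\cap K_j}x_0\ \ \text{(IHPA)},\qquad p_{j+1}=\Pj_{Q(p_1)\cap K_1\cap\dots\cap K_j}x_0\ \ \text{(ISPA)}.
\]
Put $p_0=x_0$, $t_0=0$ and $\tau_j=\tau(s_j)$. The script is \emph{$M$-admissible} if for every play there are numbers $\lambda_j\ge1/M$, unit vectors $\xi_j$ and subspaces $V_j\subset E$ such that the following hold at every stage $j$.
\begin{description}
\item[(S1)] $\|t_j\|\le M\tau_j$, $\|\nu_j\|\le M$, $\|b_j\|\le\eta^3$, $|A_j(p_j)|\le\eta^3\tau_j$ and $|\Xi_j(t_j)-\tau_j|\le\eta\tau_j$.
\item[(S2)] $s_j>0$, $s_{j+1}\ge s_j-\eta^3\tau_j$ if there is a next stage, and $s_i\le s_j+\eta^3\tau_j$ for $i>j$.
\item[(S3)] $L_j(t_j)\ge L_i(t_j)+\tau_j^2/M$ for $0\le i\ne j$, where $L_0=0$ and $L_i(t)=\tau_i(\ip{\nu_i}{t}-\lambda_i\tau_i)$.
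\item[(S4)] $\ip{\xi_j}{t_j-t_i}\ge\tau_j/M$ for $0\le i\ne j$.
\item[(S5)] $V_j$ contains $t_{j-1},t_j,b_j,\nu_j,\xi_j$, and $V_i\perp V_j$ for every stage $i$ with $\tau_i>2\tau_j$.
\end{description}
\end{definition}

Condition (S3) makes the cuts compatible with convexity. Condition (S4) says that the points $t_j$ are in convex position. A long inertial step therefore leaves their convex hull, and outside the hull we are free to make the function steep.

\begin{lemma}\label{realize}
Take an $M$-admissible script and an inertial rule for which $\alpha_1(x_0,p_1)$ is either $0$ or at least $4S/R$. There is a function
\begin{equation}\label{f}
f=f_0+\rho,\qquad f_0(s,t)=\varphi(s)+\tfrac12\eta^5\|t\|^2+h(t),
\end{equation}
with the following properties. The functions $h$ and $\rho$ are convex, nonnegative and zero at the origin, and their gradients are Lipschitz with constants $\eta$ and $2$. For $F=\nabla f$, the iterates $x_1,x_2,\dots$ run through the points $p_1,p_2,\dots$ of a play, spending one or two iterations at each. During this time, the height of $y_n$ is in absolute value at least $3/4$ of the height of $x_{\max\{n,1\}}$.
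\end{lemma}

\begin{proof}
Put $m=\eta^5$ and $\beta=\mu(1-\mu^2/2)\in(\mu/2,3/5)$. We plan the run in Steps 1 and 2, define $h$ in Step 3, and verify the plan in Steps 4 and 5.

\step{1} We plan the first iteration. Let $b_0=-t_1/R=O(\eta^4)$. Since $0\le\chi(s)/m\le s$ for $s\ge0$, the equation
\[
s+\chi(s)\|b_0\|^2/m=S-\|t_1\|^2/R
\]
has a solution $s^*\le S$ with $s^*=S(1+O(\eta))$. Put
\[
t^*=\chi(s^*)b_0/m,\qquad y^*=(s^*,t^*),\qquad F^*=\chi(s^*)(1,b_0).
\]
Then $\Lambda_{p_1}(y^*)=0$, and $t^*$ is a multiple of $t_1$ with $\|t^*\|\le\eta\|t_1\|$. Define
\[
a=x_0-y^*-(\chi(D),0),\qquad \rho(x)=\|a\|^{-2}\big(\ip{a}{x-x_0}+\tfrac12\|a\|^2\big)_+^2 .
\]
The gradient of $\rho$ is $2$-Lipschitz and $\nabla\rho(x_0)=a$. As $a=x_0+O(\eta D)$,
\begin{equation}\label{rho0}
\rho=0\quad\text{within distance }D/4\text{ of the segment }[-x_0,0].
\end{equation}

Suppose that $\nabla h(0)=\nabla h(t^*)=0$. Then $Fx_0=x_0-y^*$, so $y_0=y^*$ and $Fy_0=F^*$. The next stepsize is
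\[
\gamma_1=\gamma:=\mu\frac{\|x_0-y^*\|}{\|x_0-y^*-F^*\|}=\mu(1+O(\eta))<1 .
\]
Since $\mu\|x_0-y_0\|/\gamma_1=\|Fx_0-Fy_0\|$, expanding the squares in $C_0$ gives $C_0=\{u:\ip{F^*}{u-y^*}\le0\}=Q(p_1)$. Thus $x_1=p_1$.

\step{2} We plan the other iterations. If $\gamma_n=\gamma_{n+1}=\gamma$, the cut at a point $w$, with $y=w-\gamma Fw$, is
\begin{equation}\label{cut}
\ip{Fy}{u-w}+\tfrac\gamma2\big(\|Fy\|^2+(1-\mu^2)\|Fw\|^2\big)\le0 .
\end{equation}
Suppose the planned run has just moved from $p_{j-1}$ to $p_j$, and let $\alpha$ be the value of the inertial rule on the planned history. Call stage $j$ \emph{delayed} if $j\ge2$ and $\alpha>\eta$, or if $j=1$ and $\alpha>0$. At a delayed stage we plan that the iterate does not move, so that the following extrapolated point is $p_j$ itself. Accordingly, put
\[
w=(s,t)=\begin{cases}p_j&\text{if stage $j$ is delayed},\\ p_j+\alpha(p_j-p_{j-1})&\text{otherwise.}\end{cases}
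\]
By (S2), consecutive values $\tau_j$ have ratio $1+O(\eta^6)$. Hence $s=s_j+O(\eta^3\tau_j)$ and $t=t_j+O(\eta\tau_j)$.

We now choose a gradient for which the cut at $w$ is $K_j$. Let $\tilde\chi=\chi(s-\gamma\chi(s))$. Both $\chi(s)$ and $\tilde\chi$ equal $\eta^2\tau_j(1+O(\eta))$. For $\sigma\in\Sigma$ put
\[
b=b_j+\sigma\nu_j,\qquad v=\frac{\tilde\chi\,b}{1-\gamma m},\qquad g=v-mt,\qquad t'=t-\gamma v .
\]
If $\nabla h(t)=\nabla h(t')=g$, then \eqref{rho0} gives
\begin{equation}\label{grads}
Fw=(\chi(s),v),\qquad y=(s-\gamma\chi(s),t'),\qquad Fy=\tilde\chi\,(1,b).
\end{equation}
The cut \eqref{cut} becomes $\ip{(1,b)}{u-w}+\Delta(\sigma)\le0$, where
\[
\Delta(\sigma)=\frac{\gamma}{2\tilde\chi}\Big(\tilde\chi^2(1+\|b\|^2)+(1-\mu^2)\big(\chi(s)^2+\|v\|^2\big)\Big)=\beta\eta^2\tau_j(1+O(\eta)).
\]
This is the halfspace $\{A_j+\sigma\Xi_j\le0\}$ if $A_j(w)+\sigma\Xi_j(t)-\Delta(\sigma)=0$. By (S1), the left side is $\tau_j(\sigma-\beta\eta^2+O(\eta^3))$. It is continuous in $\sigma$ and changes sign on $\Sigma$. Let $\sigma_j$ be a zero, and use the corresponding $t'$ and $g=g_j$. Then
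\begin{equation}\label{gj}
g_j=\beta\eta^4\tau_j(\nu_j+O(\eta)).
\end{equation}
This fixes $K_j$ and $p_{j+1}$, and induction yields a complete play. Record the points
\[
e_j=t-g_j/\eta,\qquad e_j'=t'-g_j/\eta .
\]
They lie in $V_j$, as does $g_j$. Their distance from $t_j$ is $O(\eta\tau_j)$, and it is $O(\eta^3\tau_j)$ if the stage is delayed.

\step{3} We define $h$. Let $Z$ be the closed convex hull of $0$, $t^*$ and all $t_j,e_j,e_j'$. Put
\[
\ell_0=0,\qquad \ell_i(t)=\ip{g_i}{t}-\beta\eta^4\lambda_i\tau_i^2,\qquad \ell=\sup_{i\ge0}\ell_i .
\]
The $g_i$ are bounded, so $\ell$ is continuous and convex, with $\ell\ge0=\ell(0)$. Let $h$ be given by Lemma \ref{moreau}.

We claim that $\ell=\ell_j$ at $t_j$, $e_j$ and $e_j'$. If $\tau_i>2\tau_j$, then $\ell_i<\ell_0$ on $V_j$ by (S5). For all other $i$, including $0$ and $j$, formula \eqref{gj} gives $\ell_i=\beta\eta^4(L_i(t_j)+O(\eta\tau_j^2))$ at these three points. The claim follows from (S3).

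Also $\ell(t^*)=0$. Indeed, for each stage $i$, either $V_i\perp V_1$, or $\tau_1\le2\tau_i$ and $\ip{g_i}{t^*}=O(\eta^5\tau_i^2)$. In both cases $\ell_i(t^*)<0$. Lemma \ref{moreau} now gives all the values of $\nabla h$ assumed in Steps 1 and 2.

The gradient of $f_0$ is $2\eta$-Lipschitz and vanishes at $0$. So every planned $w_n$ and $y_n$ with $n\ge1$, including those at delayed stages, lies within $O(\eta D)$ of $[-x_0,0]$. By \eqref{rho0}, $F=\nabla f_0$ at these points. Since $\mu/(2\eta)>1$, the stepsize remains $\gamma$.

\step{4} We show that the extra cut at a delayed stage $j$ contains every $p_i$ with $i\ge j$. Now let $w=(s,t)=p_j+\alpha(p_j-p_{j-1})$ and $y=w-\gamma Fw$. We have $\|Fy-Fw\|\le2\eta\|Fw\|$, so $\ip{Fy}{y-w}\le0$. By convexity,
\[
\ip{Fy}{u-y}\le f_0(u)-f_0(y)\le f_0(u)-f_0(w)+\gamma\|Fw\|^2 .
\]
Therefore $u$ satisfies \eqref{cut} as soon as
\begin{equation}\label{null}
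f_0(u)\le f_0(w)-3\|Fw\|^2 .
\end{equation}
For $i\ge j$, (S2) gives $\tau_i\le2\tau_j$, and $h(t_i)\le\ell_i(t_i)=O(\eta^4\tau_j^2)$. Hence
\begin{equation}\label{later}
f_0(p_i)\le\varphi(s_j)+O(\eta^4\tau_j^2).
\end{equation}

If $j=1$, then $s=S-\alpha R\le-3S$. By \eqref{selfb}, the right side of \eqref{null} is at least $(1-12\eta)\varphi(3S)\ge2\varphi(S)$. Moreover $\eta^4\tau_1^2=\chi(S)^2\le2\eta^5\varphi(S)$. Thus \eqref{later} implies \eqref{null} for $u=p_i$.

If $j\ge2$, then $\alpha>\eta$, and (S4) gives $\ip{\xi_j}{t}\ge\ip{\xi_j}{t_j}+\eta\tau_j/M$. On the other hand, every generator $e$ of $Z$ satisfies
\[
\ip{\xi_j}{e}\le\ip{\xi_j}{t_j}+O(\eta^3\tau_j).
\]
For the generators of stage $j$, this holds because the stage is delayed. For those of a stage $i\ne j$ with $\tau_i\le2\tau_j$, it follows from (S4). For the remaining stages, and for $0$ and $t^*$, (S5) shows that $\ip{\xi_j}{e}$ is $0$ or $O(\eta\tau_j)$, while $\ip{\xi_j}{t_j}\ge\tau_j/M$.

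It follows that $\dist(t,Z)\ge\eta\tau_j/(2M)$, and so $h(t)\ge\eta^3\tau_j^2/(8M^2)$. Apply \eqref{selfb} to $h+\frac m2\|\cdot\|^2$ and use $s=s_j+O(\eta^3\tau_j)$ to get
\[
f_0(w)-3\|Fw\|^2\ge\varphi(s)-3\chi(s)^2+\tfrac12h(t)\ge\varphi(s_j)-O(\eta^4\tau_j^2)+\frac{\eta^3\tau_j^2}{16M^2}.
\]
Together with \eqref{later}, this proves \eqref{null} for $u=p_i$.

\step{5} By induction, the actual run is the planned one. At a delayed stage the extra cut contains the current iterate, so neither algorithm moves. It also contains all later points of the play, so it changes no later projection of ISPA. The other cuts are $Q(p_1),K_1,K_2,\dots$.

Finally, $y_0$ has height $s^*$. For $n\ge1$, the height of $y_n$ is $1+O(\eta^5)$ times that of $w_n$. At stage $j$ the latter is $s_j(1+O(\eta))$, or is at most $-3S$ when $j=1$. This proves the last assertion.
\end{proof}

\begin{remark}\label{place}
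The condition on $\alpha_1$ can always be arranged. Given $x_0\in H$ and $r>0$, choose any $x_1$ with $\|x_1-x_0\|=r$ and evaluate the rule. This determines $\hat\alpha$. Then take any $S\le\eta\hat\alpha r/8$. In each script below, $t_1$ is $\tau(S)$ times a fixed vector of norm at most $M$. Put $R=(r^2-\|t_1\|^2)^{1/2}\in[r/2,r]$, and choose the origin and the orthogonal coordinates of $H$ so that $x_0=(R+S,0)$ and $x_1=p_1$. Then $S\le\eta R$, the condition on $\alpha_1$ holds, and $D\in[r/2,2r]$.
\end{remark}

\subsection{The Inertial Hybrid Projection Algorithm}

\begin{theorem}\label{thm:hyb}
Let $\dim H=\infty$ and $\mu\in(0,1)$. There is $c>0$, depending only on $\mu$, with the following property. Take any $\gamma_0>0$, $x_0\in H$, $r>0$, any inertial rule, and any $(c/\gamma_0)$-Lipschitz modulus $\psi$. Then there is a convex function $f$ with a unique minimizer $x^*$ such that:
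\begin{enumerate}
\item[(i)] $F=\nabla f$ and $G=0$ satisfy (A1)--(A3) with $L=3/\gamma_0$, and $D\in[r/2,2r]$;
\item[(ii)] if $\psi(s)=ms$, then $f$ is $m$-strongly convex;
\item[(iii)] for every $0<\varepsilon<c\hat\alpha D/4$, the sequences generated by IHPA satisfy
\[
\min\{\|x_n-x^*\|,\|y_n-x^*\|\}\le\varepsilon\quad\Longrightarrow\quad n\ge\frac{cD}{\gamma_0^2}\int_{4\varepsilon}^{c\hat\alpha D}\frac{ds}{\psi(s)^2}.
\]
\end{enumerate}
The number $\hat\alpha$ does not depend on $\psi$.
\end{theorem}

\begin{proof}
Multiplying $F$ and $\psi$ by $\gamma_0$, we may assume $\gamma_0=1$. Take $M=10$ and $S=\eta\hat\alpha r/8$ as in Remark \ref{place}. Let $\chi(s)=2\psi(2s)$ for $s\ge0$. For $c\le\eta^5/16$, this function is $\eta^5$-Lipschitz and $c\hat\alpha D\le S$.

\step{1} Every function \eqref{f} satisfies (i) and (ii). The Lipschitz constant and (ii) are immediate. Since $h$ and $\rho$ are minimized at the origin, for $x=(s,t)$ we have
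\[
\ip{\nabla f(x)}{x}\ge|s|\chi(|s|)+\|t\|\chi(\|t\|)\ge\tfrac12\|x\|\,\chi(\|x\|/2)=\|x\|\psi(\|x\|).
\]
This gives $\Omega=\{0\}$ and (A3).

\step{2} We give the script. Let $q_0,q_1,\dots$ be orthonormal in $E$, and put
\[
s_1=S,\qquad R_j=D-s_j,\qquad s_{j+1}=s_j-\tau_j^2/R_j,\qquad p_j=(s_j,\tau_jq_j).
\]
As $\tau_j^2/R_j\le\eta^4\tau_j\le\eta^7s_j$, (S2) holds. The ratios $\tau_{j+1}/\tau_j$ and $R_{j+1}/R_j$ are $1+O(\eta^7)$. Define
\[
A_j=\Lambda_{p_j},\qquad \Xi_j=\frac{R_j}{2\tau_j}(\Lambda_{p_{j+1}}-\Lambda_{p_j}).
\]
Both functions vanish at $p_{j+1}$. The function $\Xi_j$ depends only on $t$, and its gradient is $\nu_j=\frac12q_j-\frac12(1+O(\eta^7))q_{j+1}$. For $\sigma_j\in\Sigma$,
\[
\Lambda_{p_{j+1}}=(1-\omega)\Lambda_{p_j}+\omega(A_j+\sigma_j\Xi_j),\qquad 0<\omega=\frac{2\tau_j}{\sigma_jR_j}=O(\eta^2).
\]
Thus $p_{j+1}\in Q(p_j)\cap K_j\subset Q(p_{j+1})$. By \eqref{proj}, every play is the sequence $(p_j)$.

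We have $\Xi_j(t_j)=\ip{\nu_j}{t_j-t_{j+1}}=\tau_j(1+O(\eta^7))$, and (S1) follows. With $\lambda_j=1/4$ we get $L_j(t_j)=\tau_j^2/4$ and $L_i(t_j)\le0$ for $i\ne j$, which is (S3). Conditions (S4) and (S5) hold with $\xi_j=q_j$ and $V_j=\operatorname{span}\{q_{j-1},q_j,q_{j+1}\}$. Lemma \ref{realize} now supplies $f$.

\step{3} We count the iterations. Since $\chi(s_{j+1})^2\ge\frac12\eta^4\tau_j^2$, we have $\int_{s_{j+1}}^{s_j}\chi^{-2}\le2\eta^{-4}/R$. If $\|x_n\|\le\varepsilon$ or $\|y_n\|\le\varepsilon$, then $n\ge1$ and $x_n=p_j$ with $j\le n$ and $s_j\le2\varepsilon$. Hence
\[
\frac{2n}{\eta^4R}\ge\int_{2\varepsilon}^S\frac{ds}{\chi(s)^2}=\frac18\int_{4\varepsilon}^{2S}\frac{ds}{\psi(s)^2}.
\]
This proves (iii).
\end{proof}

\subsection{The Inertial Shrinking Projection Algorithm}

The preceding script fails for ISPA, because later points violate earlier cuts. We need a trajectory that respects all of them. The next lemma computes its points.

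\begin{lemma}\label{floor}
Let $p=(s,\tau T)$ with $0<\tau\le\eta^4(D-s)$ and $\|T\|\le M$. Let $U_1,\dots,U_l\in E$, with $l\le M$, be pairwise orthogonal. Suppose that affine functions $\Theta_i$ on $E$ satisfy
\[
\nabla\Theta_i=U_i+O(\eta^2),\qquad \Theta_i(\tau T)=\tau(\omega_i+O(\eta^2)),
\]
where $\|U_i\|,\omega_i\in[1/M,M]$. For $\sigma_i\in\Sigma$, let $p'=(s',t')$ be the projection of $x_0$ onto $Q(p)\cap\bigcap_i\{\Lambda_p+\sigma_i\Theta_i\le0\}$. Then $\Lambda_p(p')=0$, the vector $t'$ lies in the span of $T$ and the $\nabla\Theta_i$, and
\[
t'=\tau\Big(T-\sum_i\frac{\omega_iU_i}{\|U_i\|^2}+O(\eta^2)\Big).
\]
\end{lemma}

\begin{proof}
Let $a=\nabla\Lambda_p=(1,O(\eta^4))$, so that $x_0-p=(D-s)a$. The projection of $(0,\nabla\Theta_i)$ onto $a^\perp$ is $\tilde U_i=(0,\nabla\Theta_i)-\pi_ia$ with $\pi_i=O(\eta^4)$. The Gram matrix of the $\tilde U_i$ is $\operatorname{diag}(\|U_i\|^2)+O(\eta^2)$. Hence there is a point $p''=p-\sum_i\vartheta_i\tilde U_i$ at which $\Lambda_p$ and all the $\Theta_i$ vanish, and $\vartheta_i=\tau(\omega_i/\|U_i\|^2+O(\eta^2))>0$. Moreover,
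\[
x_0-p''=\Big(D-s-\sum_i\vartheta_i(\pi_i+1/\sigma_i)\Big)a+\sum_i\frac{\vartheta_i}{\sigma_i}\nabla(\Lambda_p+\sigma_i\Theta_i).
\]
The coefficient of $a$ is $(D-s)(1+O(\eta^2))>0$. Thus $p'=p''$, and the assertions follow.
\end{proof}

The basic pattern lies in a plane:
\begin{equation}\label{pattern}
\begin{array}{lll}
T_1=(1,3),&T_2=(0,3),&T_3=(-1,1),\\
U_1=(1,0),&U_2=(\frac13,\frac13),&U_3=(-1,0),\\
\bar\lambda_1=\frac14,&\bar\lambda_2=\frac34,&\bar\lambda_3=\frac12 .
\end{array}
\end{equation}
Here $\ip{U_i}{T_i}=1$. The points $T_2$ and $T_3$ are the projections of $T_1$ onto $\{\ip{U_1}{\cdot}\le0\}$ and $\{\ip{U_2}{\cdot}\le0\}$. The second cut makes the first inactive, because $\ip{U_1}{T_3}=-1$. The third cut is opposite to the first. In the script these two form a valley, whose bottom is tilted so that the next projection slides into a new plane.

We need two more facts. First,
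\begin{equation}\label{table}
\big(\ip{U_l}{T_i}-\bar\lambda_l\big)_{i,l}=
\begin{pmatrix}3/4&7/12&-3/2\\-1/4&1/4&-1/2\\-5/4&-3/4&1/2\end{pmatrix}.
\end{equation}
Each diagonal entry exceeds $0$ and the other entries of its row by at least $1/6$. Second, $0,T_1,T_2,T_3$ lie on a circle with centre $T_1/2$. So any two distinct points $T,T'$ among these four satisfy
\begin{equation}\label{circle}
\ip{T-T_1/2}{T-T'}=\tfrac12\|T-T'\|^2\ge\tfrac12 .
\end{equation}

\begin{theorem}\label{thm:shr}
Theorem \ref{thm:hyb} holds with ISPA in place of IHPA.
\end{theorem}

\begin{proof}
Choose $M=10$, $S$ and $\chi$ as before. Only the script and the count change.

\step{1} We give the script. Let $E_0,E_1,\dots$ be mutually orthogonal planes in $E$, and let $T_i^k,U_i^k$ be copies of \eqref{pattern} in $E_k$. Put
\[
\bar s_1=S,\qquad \bar\tau_k=\tau(\bar s_k),\qquad d_k=\frac{\bar\tau_k^2}{D-\bar s_k},\qquad \bar s_{k+1}=\bar s_k-50d_k,
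\]
and let $o_k=(\bar s_k,\bar\tau_kT_1^k)$ and $\Lambda_k=\Lambda_{o_k}$. We have $d_k\le\eta^4\bar\tau_k$. Hence $\bar s_k>0$, the sequences $\bar\tau_k$ and $d_k$ are nonincreasing, and $\bar\tau_{k+1}/\bar\tau_k=1+O(\eta^7)$.

Take $p_1=o_1$. \emph{Phase} $k$ consists of three stages $(k,i)$, $i=1,2,3$, with
\[
A=\Lambda_{k+1},\qquad \Xi(t)=\ip{U_i^k}{t}.
\]
Denote their cuts by $K_{k,i}$.

\step{2} We find the plays. The difference $\Lambda_{k+1}-\Lambda_k$ depends only on $t$. Its gradient is $O(\eta^4)$ and lies in $E_k\oplus E_{k+1}$, and its value at $0$ is $O(\eta^4\bar\tau_k)$. Thus $K_{k,i}=\{\Lambda_k+\sigma\Theta\le0\}$ with $\Theta=\Xi+(\Lambda_{k+1}-\Lambda_k)/\sigma$. Define
\[
p_{k,1}=o_k,\qquad p_{k,2}=\Pj_{Q(o_k)\cap K_{k,1}}x_0,\qquad p_{k,3}=\Pj_{Q(o_k)\cap K_{k,2}}x_0 .
\]
By Lemma \ref{floor} with $l=1$, the point $p_{k,i}=(s_{k,i},t_{k,i})$ satisfies
\begin{equation}\label{pki}
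\Lambda_k(p_{k,i})=0,\qquad t_{k,i}=\bar\tau_k(T_i^k+O(\eta^2))\in E_k\oplus E_{k+1}.
\end{equation}
If $\|t\|\le4\bar\tau_l$, then $|\Lambda_l(s,t)-(s-\bar s_l)|\le\sqrt{10}(4+\sqrt{10})d_l\le25d_l$. Consequently $|s_{k,i}-\bar s_k|\le25d_k$, and for $l<k$,
\[
\Lambda_l(p_{k,i})\le\bar s_k+25d_k-\bar s_l+25d_l\le0 .
\]
Since also $t_{k,i}\perp E_l$ for $l<k$, the points of phase $k$ lie in $Q(o_1)$ and in every cut of the earlier phases. Furthermore, $p_{k,3}\in K_{k,1}$, because $\ip{U_1}{T_3}=-1$. Finally, $U_3=-U_1$ gives
\[
K_{k,1}\cap K_{k,3}\subset\{\Lambda_{k+1}\le0\}=Q(o_{k+1}).
\]

So at the start of phase $k$, the accumulated intersection is contained in $Q(o_k)$ and contains $o_k$. After the first cut it is contained in $Q(o_k)\cap K_{k,1}$ and contains $p_{k,2}$. After the second it is contained in $Q(o_k)\cap K_{k,2}$ and contains $p_{k,3}$. The play is therefore $p_{1,1},p_{1,2},p_{1,3},p_{2,1},\dots$.

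\step{3} We check admissibility. We have $\tau(s_{k,i})=\bar\tau_k(1+O(\eta^7))$. Conditions (S1) and (S2) follow from \eqref{pki} and the bounds on $\Lambda_{k+1}-\Lambda_k$ and $s_{k,i}$. At stage $(k,i)$ take $\lambda=\bar\lambda_i$, let $\xi$ be the unit vector along $T_i^k-T_1^k/2$, and let $V=E_{k-1}\oplus E_k\oplus E_{k+1}$.

Within a phase, and against the index $0$, conditions (S3) and (S4) follow from \eqref{table} and \eqref{circle}. By \eqref{pki}, a point of any other phase has $E_k$-component $O(\eta^2\bar\tau_k)$. At such a point the three functions $L$ of phase $k$ are negative and $\ip{\xi}{t}=O(\eta^2\bar\tau_k)$. This gives the remaining cases of (S3) and (S4). Subspaces $V$ of phases at least three apart are orthogonal, and closer phases have scales with ratio $1+O(\eta^7)$. Thus (S5) holds.

\step{4} Lemma \ref{realize} supplies $f$. If $\|x_n\|\le\varepsilon$ or $\|y_n\|\le\varepsilon$, then $x_n$ belongs to a phase $k\le n$ with $\bar s_k\le2\varepsilon$. Since $\int_{\bar s_{k+1}}^{\bar s_k}\chi^{-2}\le100\eta^{-4}/R$, the proof ends as for Theorem \ref{thm:hyb}.
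\end{proof}

\subsection{The Shrinking Algorithm in Finite Dimension}

In a fixed dimension, a packing argument shows that memory does eventually give linear convergence. The next theorem covers the method without inertia and the method with alternated inertia.

\begin{theorem}\label{thm:lin}
Let $\dim H=d$. Assume (A1)--(A3) with $\Omega=\{x^*\}$ and $\psi(s)=ms$. Suppose that $\alpha_n=0$ at least once in any $k_0$ consecutive iterations. Put
\[
\theta=\frac{\sqrt{1-\mu}}{1+2/(\gamma_*m)},\qquad \Gamma=(1+4/\theta)^d .
\]
Then ISPA satisfies $\|x_n-x^*\|^2\le2^{1-k}D^2$ for every integer $k\ge0$ with $\lfloor n/k_0\rfloor>n_0+k\Gamma$.
\end{theorem}

\begin{proof}
Let $i$ be regular with $\alpha_i=0$. By (A3) and \eqref{reg}, $\|x_i-x^*\|\le(1+2/(\gamma_*m))\|x_i-y_i\|$. Every $x_l$ with $l>i$ lies in $C_i$, so $\|x_l-x_i\|\ge\theta\|x_i-x^*\|$. Comparing volumes, at most $\Gamma$ such indices $i$ have $x_i$ in a given shell $r/2<\|x-x^*\|\le r$. All iterates lie within $D$ of $x^*$. Hence some $i<n$ has $\|x_i-x^*\|\le2^{-k}D$. By \eqref{pyth},
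\[
\|x_n-x^*\|^2\le D^2-\|x_i-x_0\|^2\le2D\|x_i-x^*\|.\qedhere
\]
\end{proof}

The factor $\Gamma$ cannot be replaced by a polynomial in the dimension and the condition number. To show this we make ISPA count in binary, in the spirit of Klee and Minty \cite{KM}. The counting cuts are the familiar cover inequalities for superincreasing knapsacks \cite{LS}.

\begin{theorem}\label{thm:exp}
Let $H=\R^{d+3}$ with $d\ge1$. For every $\mu,\gamma_0,x_0,r$ and every inertial rule, there is a strongly convex function $f$ with a $(3/\gamma_0)$-Lipschitz gradient, condition number at most $Cd^C$ and $D\in[r/2,2r]$, such that ISPA with $F=\nabla f$ and $G=0$ satisfies
\[
\|x_n-x^*\|\ge\frac{\hat\alpha D}{Cd^C\,2^d}\qquad\text{for all }n\le2^d .
\]
\end{theorem}

\begin{proof}
Again let $\gamma_0=1$. Take $M=100d^2$, $\chi(s)=\eta^5s$, $B=2^{d+4}$ and $S=\eta\hat\alpha r/(8B)$, and use Remark \ref{place}. Put $\tau=\tau(S)$ and $\theta=\tau/R$, so that $\theta B\le\eta^4$.

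\step{1} We give the script. Write $t=(\zeta,u)\in E=\R^2\times\R^d$. Let $q_1,\dots,q_d$ be the standard basis of $\R^d$, and put
\[
\mathbf 1=\sum_lq_l,\quad \delta=\frac1{2d},\quad u^i=\mathbf 1+\delta\sum_{l\ge i}q_l,\quad T=(T_1,u^1),\quad W=\sum_l2^lq_l .
\]
Take $p_1=(S,\tau T)$. Every stage uses
\[
A(s,\zeta,u)=s-S+\theta\big(\tau B-\ip{W}{u}\big).
\]
The stages are listed below, in order. In the last row, $a$ runs through $\{0,1\}^d\setminus\{0\}$ in decreasing order of $\ip Wa$.
\[
\begin{array}{llll}
\toprule
\text{stage}&\Xi(\zeta,u)&\text{model point}&\text{model function}\\
\midrule
\text{wall }i=1,\dots,d&(u_i-\tau)/\delta&(T_1,u^i)&(u_i-1)/\delta-i/(8d)\\
\text{valley }i=1,2,3&\ip{U_i}{\zeta}&(T_i,\mathbf 1)&\ip{U_i}{\zeta}-\bar\lambda_i\\
\text{counter }a&\ip au-\tau(\|a\|^2-1)&(0,a)&\ip{a}{u-a}+\|a\|^2/(10d)\\
\bottomrule
\end{array}
\]
We shall prove that every play satisfies
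\begin{equation}\label{model}
s_j=S+O(\eta^4\tau),\qquad t_j=\tau\,(\text{model point of stage }j+O(\eta^2)).
\end{equation}

\step{2} Consider the wall and valley stages. The difference $A-\Lambda_{p_1}$ depends only on $t$, has gradient $O(\eta^4)$, and has value $O(\eta^4\tau)$ at $0$. So Lemma \ref{floor} applies with $p=p_1$ and $\Theta=\Xi+(A-\Lambda_{p_1})/\sigma$. The first $i$ wall cuts give the model point $(T_1,u^{i+1})$, where $u^{d+1}=\mathbf 1$. All the walls together with the first valley cut give $(T_2,\mathbf 1)$. All the walls together with the second valley cut give $(T_3,\mathbf 1)$, and this projection also satisfies the first valley cut. This proves \eqref{model} up to the third valley stage. From then on, the first and third valley cuts together imply $A\le0$.

\step{3} Consider counter stage $a$. We claim that its point is $p_a=(s_a,0,\tau a)$, where $s_a$ is determined by $A(p_a)=0$. Note that $0\le S-s_a\le\eta^4\tau$.

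The point $p_a$ is feasible. Indeed, $\|T\|^2\le10+9d/4\le2^{d+3}$ gives
\[
\Lambda_{p_1}(p_a)\le\theta\tau\big(\ip Wa-B+\|T\|^2\big)\le0 .
\]
The wall and valley cuts clearly hold at $p_a$. Any earlier word $a'$ has a one in a position where $a$ has a zero, so $\ip{a'}a\le\|a'\|^2-1$.

Wall $l$ is active at $p_a$ when $a_l=1$. When $a_i=0$, the word $a^{(i)}=q_i+\sum_{l>i}a_lq_l$ precedes $a$, and its cut is active at $p_a$. With $\varrho=R/(D-s_a)\in(0,1]$,
\[
\frac{x_0-p_a}{D-s_a}=\nabla A+\theta\,(0,0,W-\varrho a),
\]
and
\[
W-\varrho a=\sum_{i:\,a_i=0}2^ia^{(i)}+\sum_{l:\,a_l=1}\Big(2^l-\varrho-\sum_{i<l,\ a_i=0}2^i\Big)q_l .
\]
All these coefficients are positive. Thus $(0,W-\varrho a)=\sum_j\vartheta_j\nu_j$, a sum over active cuts with $\vartheta_j\ge0$ and $\sum_j\vartheta_j\le B$. Therefore
\[
\frac{x_0-p_a}{D-s_a}=\Big(1-\sum_j\frac{\theta\vartheta_j}{\sigma_j}\Big)\nabla A+\sum_j\frac{\theta\vartheta_j}{\sigma_j}\nabla(A+\sigma_j\Xi_j).
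\]
Since $\sum_j\theta\vartheta_j/\sigma_j=O(\eta^2)$, this is a nonnegative combination. So $p_a$ is the projection, and \eqref{model} is proved.

\step{4} We check admissibility. By \eqref{model}, $\tau_j=\tau(1+O(\eta^7))$, conditions (S1) and (S2) hold, and (S5) holds with $V_j=E$. It suffices to check (S3) and (S4) at the model points, with margin $2/M$.

Let $-\lambda_j$ be the constant term of the model function of stage $j$. Then $\lambda_j\ge1/4$.
\begin{itemize}
\item At wall point $i$, its own function equals $1-i/(8d)\ge7/8$. Later wall functions are smaller by at least $1/(8d)$, and earlier ones are negative. Valley functions are at most $3/4$, and counter functions are at most $3/5$.
\item At a valley point, \eqref{table} applies. Wall functions are negative, and counter functions are at most $1/10$.
\item At counter point $a$, its own function equals $\|a\|^2/(10d)$. The function of a word $a'\ne a$ equals $\|a'\|^2/(10d)$ if $a'\le a$ coordinatewise, and is negative otherwise. Wall and valley functions are negative.
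\end{itemize}
In each case the margin is at least $1/(10d)$, which gives (S3).

For a model point $(\zeta,u)$, the coordinates of $u$ lie in $\{1,1+\delta\}$ if $\zeta\ne0$, and in $\{0,1\}$ if $\zeta=0$. Let $\varsigma_l=1$ if $u_l$ takes the larger value, and $\varsigma_l=-1$ otherwise. Let $\xi$ be the unit vector along $(10d(\zeta-T_1/2),\varsigma)$, a vector of norm at most $17d$. Before normalization, the margin against another model point or the origin is at least $\delta$ if the $\zeta$-parts agree. By \eqref{circle}, it is at least $5d-3d/2$ if they differ. So the margin is at least $1/(34d^2)$, which gives (S4).

\step{5} The script has more than $2^d$ stages, all of height at least $S/2$. Lemma \ref{realize} gives an $\eta^5$-strongly convex $f$ with $\|x_n-x^*\|\ge S/2$ for $n\le2^d$. Since $1/\eta\le Cd^C$, the proof is complete.
\end{proof}

\section{Examples}\label{sec4}

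We now evaluate the bounds. In Examples \ref{ex1}--\ref{ex3} the worst case is taken over problems with $L=3/\gamma_0$, so that $\gamma_*=\mu\gamma_0/3$ and $n_0\le C$. The space is infinite dimensional, and the conclusions hold for both algorithms and every inertial rule.

\begin{example}[Strongly monotone problems]\label{ex1}
Let $\psi(s)=ms$ and $\kappa=1/(\gamma_0m)\ge1/c$. Theorems \ref{thm:up}--\ref{thm:shr} give the worst-case complexity
\[
N(\varepsilon)=\Theta(\kappa^2D/\varepsilon)\qquad(\varepsilon\le c\hat\alpha D/8),
\]
with implied constants that depend only on $\mu$. On the constructed strongly convex function,
\begin{equation}\label{each}
\min\{\|x_n-x^*\|,\|y_n-x^*\|\}\ge c'D\min\{\hat\alpha,\kappa^2/n\}\qquad\text{for all }n .
\end{equation}
Tseng's algorithm with stepsize $\mu/L$ and no projection needs $O(\kappa\log(D/\varepsilon))$ iterations on the same class.
\end{example}

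\begin{example}[H\"older error bounds]\label{ex2}
Let $\psi(s)=m\min\{s,1\}^q$, with $q>1$ and $m$ small. The worst-case complexity is $\Theta(\varepsilon^{1-2q})$ as $\varepsilon\to0$.
\end{example}

\begin{example}[Smooth convex minimization]\label{ex3}
Let $F=\nabla f$ and $G=0$, with no error bound assumed. By \eqref{sumd}, $\sum_n\delta_n^2\le8D^2$. For regular $n$ we have $\gamma_*\|\nabla f(y_n)\|\le C\delta_n$ and $\|y_n-x^*\|\le CD$. Hence, for $N>2n_0$,
\[
\min_{n\le N}\|\nabla f(y_n)\|\le\frac{CLD}{\sqrt N},\qquad \min_{n\le N}f(y_n)-\min f\le\frac{CLD^2}{\sqrt N}.
\]
Both bounds are sharp. Take $m=c/(\gamma_0\sqrt N)$ in \eqref{each}. Then $\|y_n-x^*\|\ge c'\hat\alpha D$ for $n\le N$. Strong convexity gives lower bounds of order $\hat\alpha LD/\sqrt N$ and $\hat\alpha^2LD^2/\sqrt N$, and the same lower bounds hold at $x_n$. In particular, with $\alpha_n=(n-1)/(n+3)$ the worst-case error in function value is $\Theta(N^{-1/2})$. The gradient method attains $O(N^{-1})$, and Nesterov's method attains $O(N^{-2})$.
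\end{example}

\begin{example}[The classical methods]\label{ex4}
Let $\dim H=\infty$. For each of the methods \eqref{hyb} and \eqref{shr} with $C_n=\{u:\|Tx_n-u\|\le\|x_n-u\|\}$, there are a strict contraction $T:H\to H$ and a point $x_0$ such that $\inf_{n\ge1}n\|x_n-x^*\|>0$, where $x^*$ is the fixed point of $T$.

To see this, take the run from the proof of Theorem \ref{thm:hyb} or \ref{thm:shr} with $\mu=1/2$, $\alpha_n=0$ and $\chi(s)=\eta^5s$. For $n\ge1$, \eqref{grads} gives $Fy_n=(1-\gamma\eta^5)Fx_n$. So \eqref{cut} reads $\ip{Fx_n}{u-x_n}+\beta'\|Fx_n\|^2\le0$, with a fixed $\beta'\in(0,1)$. On the compact set $X=\{0\}\cup\{x_n:n\ge1\}$, put $Tx=x-2\beta'\nabla f_0(x)$. Also put $Tx_0=2x_1-x_0$. The cuts generated by $T$ are then exactly those of the run.

The function $f_0$ is strongly convex with a $2\eta$-Lipschitz gradient, so $T$ is a strict contraction on $X$. For $x\in X$ and $v=\beta'\nabla f_0(x)$,
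\[
\tfrac14\big(\|x_0-x\|^2-\|Tx_0-Tx\|^2\big)=\ip{x_0-x_1}{x_1-x}+\ip{x_0-x_1}{v}-\ip{v}{x_1-x+v}.
\]
Both scripts stay in $Q(x_1)$; for the hybrid script, $\Lambda_{p_1}(p_j)=s_j-s_2\le0$ when $j\ge2$. So the first term on the right is nonnegative. It is positive at $x=0$, where $v=0$. At $x=x_n$, the nonzero vector $v$ and the vector $x_0-x_1$ both make an angle $O(\eta^2)$ with the positive height axis. The second term is then at least $R\|v\|/2$, while the third is $O(\eta R\|v\|)$. The expression is therefore positive on $X$.

By compactness, $T$ is a strict contraction on $X\cup\{x_0\}$. Lemma \ref{kirsz} extends it to $H$, with fixed point $0$, and \eqref{each} gives the claim.
\end{example}

\section{Conclusion}\label{sec5}

The inertial hybrid and shrinking projection algorithms have the same worst-case complexity in Hilbert space, and no inertial rule improves its order. The projection that secures strong convergence can turn a linearly convergent method into one that needs $\Theta(1/\varepsilon)$ iterations, even when every cut is kept. For the shrinking algorithm, logarithmic dimension and a polylogarithmic condition number suffice for almost the same loss.

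These are worst-case statements. The hard function depends on the parameters and on the inertial rule, and the constants are small, so the results do not conflict with the gains observed on particular problems in \cite{TZQ}. We have not determined whether Theorem \ref{thm:lin} remains true for inertial rules that never vanish, or whether Theorem \ref{thm:exp} holds with a bounded condition number.

\end{document}
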